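# An Exact Lower Bound for Positive Translations of Nested Partial Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional answer set programs are compiled into relational ones by flattening. Consider the rule $q(\mathbf X) \mathrel{\texttt{:-}} p(f_1(\mathbf X),\dots,f_r(\mathbf X))$ with $v$ variables over $n\ge 2$ constants, where neither $p$ nor the partial functions $f_j$ are known at grounding time. Flattening yields $n^{v+r}$ ground rules. We prove that this number is exactly optimal among positive nondisjunctive translations, whatever auxiliary atoms, recursion and body lengths they use. For normal programs with negation, the same bound holds for program size up to a constant factor, provided that unit and unfounded-set propagation must derive the head from the argument values and the one atom they select. Turning the rule into a constraint changes the exponent: for fixed $v$, $r\ge2$ and $\varepsilon>0$, we construct a positive translation of size $O(n^{\max(r,\,v+r/2)+\varepsilon})$.

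**Keywords:** Answer Set Programming, Partial Functions, Flattening, Grounding, Lower Bounds.

## 1 Introduction

Most systems for *Answer Set Programming* (ASP) ground a program before solving it, so the cost of a language extension depends largely on the size of the ground programs it produces. Evaluable functions are one such extension. Lin and Wang (2008) studied total functions, and Cabalar (2011) introduced partial functions, whose values must be justified by rules. Cabalar's programs are implemented by *flattening* (Naish 1991; Rouveirol 1994): each function becomes a predicate and each functional term receives a fresh variable. The recent system `funasp` uses the same method (Cabalar et al. 2026).

Each fresh variable may multiply the number of ground instances by the size of the domain. Cabalar (2011) accordingly expected ground functional programs to be smaller than their relational counterparts. It is not obvious, however, that a better translation could not close the gap. A flattened rule tries every combination of function values, although at most one of them can hold, and it repeats this work for every instance of the original rule.

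In this paper we study that question for a predicate applied to $r$ functional terms, each depending on all $v$ variables of the rule. We assume throughout that the predicate and the functions are unknown at grounding time, as happens when they depend on choices made elsewhere in the program. With $n$ constants, the results are as follows.

- When the atom is the body of a rule whose head carries the $v$ variables, every positive nondisjunctive translation has at least $n^{v+r}$ rules. Not a single rule of the flattening can be saved. When the atom is the head and $r\ge2$, the same number bounds the total length of the bodies.
- Total functions, or default negation, allow smaller translations by a standard sorting technique. But a normal program on which propagation alone evaluates the body atom still has size $\Omega(n^{v+r})$, even for total functions.
- When the atom is the body of a constraint and $r\ge 2$, flattening can be improved by a polynomial factor, without negation and without assuming totality.

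The lower bounds are unconditional and allow a different translation for each $n$. They do not follow from the classical bounds for monotone circuits, because a translation need only be correct on inputs that describe functions. The third result shows that this restriction can change the exponent.

Section 2 shows on an example what goes wrong when rule instances share work. Section 3 defines positive translations and states the exact bound. Section 4 examines totality and negation, Section 5 deals with propagation, and Section 6 with constraints. Sections 7 and 8 discuss related work and conclude. Proofs are collected in the Appendix.

## 2 A Motivating Example

**Example 1.** A person has a peaceful home if her parents are friends. Parents need not be recorded, so $mother$ and $father$ are partial functions:
$$peaceful(X) \mathrel{\texttt{:-}} friends(mother(X),father(X)).\qquad\Box$$

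Over $n$ persons this rule has $n$ ground instances, whereas its flattening
$$peaceful(X)\leftarrow holds\_mother(X,Y)\wedge holds\_father(X,Z)\wedge friends(Y,Z)$$
has $n^3$. Since all persons consult the same relation $friends$, we might try to go through that relation only once:
$$\begin{aligned}
asked(Z)&\leftarrow holds\_father(X,Z)\\
answer(Y)&\leftarrow friends(Y,Z)\wedge asked(Z)\\
peaceful(X)&\leftarrow holds\_mother(X,Y)\wedge answer(Y).
\end{aligned}$$
These $3n^2$ rules are correct if only one person has recorded parents. Suppose, however, that Ann's parents are Eve and Bob, that Cal's are Eve and Dan, and that the only friendship is $friends(eve,dan)$. The atom $answer(eve)$, derived on Cal's behalf, then wrongly yields $peaceful(ann)$.

We could try to repair this by passing each answer through several shared atoms and requiring all of them. Our lower bound shows that no repair of this or any other positive kind helps: protecting each person against all the others takes as many rules as not sharing at all.

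## 3 Positive Translations

Fix integers $v,r\ge1$ and a set $\mathcal C$ of $n\ge2$ constants. Let $\mathbf X$ be a tuple of $v$ distinct variables and let $f_1,\dots,f_r$ be distinct evaluable functions. We consider three rules, all safe in the sense of Cabalar (2011):
$$q(\mathbf X) \mathrel{\texttt{:-}} p(f_1(\mathbf X),\dots,f_r(\mathbf X))\tag{1}$$
$$p(f_1(\mathbf X),\dots,f_r(\mathbf X)) \mathrel{\texttt{:-}} q(\mathbf X)\tag{2}$$
$$\bot \mathrel{\texttt{:-}} p(f_1(\mathbf X),\dots,f_r(\mathbf X))\tag{3}$$
We call a tuple $i\in\mathcal C^v$ an *instance* and a tuple $a\in\mathcal C^r$ an *address*, and we write
$$R_{ia}=\{holds\_f_1(i,a_1),\dots,holds\_f_r(i,a_r)\}.$$
Reading this set as a conjunction, the ground flattenings of (1), (2) and (3) consist, respectively, of the $n^{v+r}$ rules
$$q(i)\leftarrow R_{ia}\wedge p(a),\qquad p(a)\leftarrow R_{ia}\wedge q(i),\qquad \bot\leftarrow R_{ia}\wedge p(a).$$
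Together with constraints for uniqueness of values, these rules capture the semantics of the functional ones (Cabalar 2011, Theorem 1). The atoms of a flattening are called *visible*, and those in its bodies are *input atoms*. Any other atom is *auxiliary*.

**Definition 1 (Database).** A *database* is a set $D$ of input atoms that contains at most one atom $holds\_f_j(i,c)$ for each $j$ and $i$. Instance $i$ *has address* $a$ in $D$ if $R_{ia}\subseteq D$. The database is *total* if every instance has an address. □

Databases already satisfy the uniqueness constraints, so we neither count these constraints nor ask a translation to enforce them.

A *positive program* is a finite set of ground rules $h\leftarrow b_1\wedge\dots\wedge b_m$, where $m\geq 0$, the $b_t$ are atoms, and $h$ is an atom or $\bot$. The *size* of a program is its number of rules plus its number of occurrences of body literals.

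**Definition 2 (Positive translation).** A positive program $L$ is *correct on* a database $D$, for one of the rules (1)–(3), if $L\cup D$ and the flattening together with $D$ have the same answer sets after auxiliary atoms are deleted. It is a *positive translation* if it is correct on every database. □

This is a weak requirement. Any positive program that can replace the flattening in every context satisfies it, because sets of facts are particular contexts.

**Theorem 1 (Optimality of flattening).** *Every positive translation of (1) has at least $n^{v+r}$ rules.* □

Flattening attains this number, so the minimum in Example 1 is exactly $n^3$. For fixed $r$ and $v=r-1$ there are only $m=\Theta(n^r)$ visible atoms, and the bound is $\Omega(m^{2-1/r})$. The theorem also shows that the fresh variables of flattening cannot be removed by splitting the rule into smaller ones.

**Corollary 1.** *Let $\Lambda$ be a finite, function-free, non-ground program without negation or disjunction. It may use auxiliary predicates of any arity, and arbitrary built-in predicates whose interpretation depends only on $n$. If its grounding is a positive translation of (1) for every $n\geq 2$, then some rule of $\Lambda$ has at least $v+r$ variables.* □

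Functional terms in the head are subject to a similar bound.

**Theorem 2.** *For $r\ge2$, every positive translation of (2) has at least $n^{v+r}$ occurrences of body atoms.* □

Flattening is within a factor $r+1$ of this bound.

## 4 Total Functions and Default Negation

Theorem 1 depends both on partiality and on the absence of negation. The following application of a standard technique (Gurevich and Shelah 1989) shows that neither hypothesis can simply be dropped.

**Proposition 1.** *For fixed $v$ and $r$, rule (1) has a positive program of size $O((n^{v+1}+n^r)\log^3 n)$ that is correct on all total databases. It also has a stratified normal program of that size which is correct, in the same sense, on all databases.* □

In Example 1, therefore, a positive program needs $n^{2+o(1)}$ rules if everybody is known to have both parents recorded, and $n^3$ rules otherwise. Cabalar (2011) observes that a partial function can be encoded as a total one by adding a value $none$. Our results show that the default negation needed to derive this value cannot be dispensed with cheaply. Intermediate degrees of partiality have a price too.

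**Corollary 2.** *Let $1\le k\le n^v$. A positive program that is correct for (1) on all databases in which at most $k$ instances lack an address has at least $k\,n^r$ rules.* □

## 5 Translations that Propagate

The programs of Proposition 1 sort the addresses of all instances before answering any of them. During search, a solver usually knows only some of the addresses. On the flattening, it infers $q(i)$ as soon as it knows the address $a$ of $i$ and the atom $p(a)$. We now show that keeping this inference restores the lower bound, even when negation is allowed.

An *open program* is a ground normal program $L$, possibly with constraints, together with a set of *open* atoms that contains the input atoms and no head atom. Its answer sets are those of the programs $L\cup F$, where $F$ is any set of open atoms.

We use the usual propagation of ASP solvers (Gebser et al. 2012). Let $\beta_e$ be a variable standing for the body of rule $e$, shared by rules with equal bodies, and let $\bar l$ be the complement of a literal $l$. The *completion clauses* are:

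- for each rule $e$ with body $l_1\wedge\dots\wedge l_m$, the clause $\beta_e\vee\bar l_1\vee\dots\vee\bar l_m$ and the clauses $\neg\beta_e\vee l_t$;
- for each rule $e$ with head $h$, the clause $\neg\beta_e\vee h$, or just $\neg\beta_e$ if $h=\bot$;
- for each non-open atom $h$, the clause $\neg h\vee\bigvee_e\beta_e$, where $e$ ranges over the rules with head $h$.

**Definition 3 (Propagation).** The literals *propagated* from a set $X$ form the least set $S\supseteq X$ closed under the following steps.

1. *Unit step.* If $S$ contains the complements of all literals of a completion clause other than $l$, add $l$.
2. *Unfounded step.* Let $G$ be a set of non-open atoms such that every rule $e$ with head in $G$ has $\neg\beta_e\in S$ or a positive body atom in $G$. Add $\neg h$ for all $h\in G$. □

Let $R^{\pm}_{ia}$ consist of $R_{ia}$ and all literals $\neg holds\_f_j(i,c)$ with $c\ne a_j$.

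**Definition 4 (Propagating translation).** An open program is a *propagating translation* of (1) if both:

1. for every total database $D$, it has an answer set that agrees on visible atoms with the least model of the flattening together with $D$;
2. for all $i$ and $a$, the atom $q(i)$ is propagated from $R^{\pm}_{ia}\cup\{p(a)\}$.

For a CNF formula with auxiliary variables, the definition is the same, with models in place of answer sets and with unit steps on its own clauses only. □

**Theorem 3.** *An open program that is a propagating translation of (1) has size at least $n^{v+r}/7$. A CNF formula that is a propagating translation of (1) has at least $n^{v+r}/2$ clauses.* □

Definition 4 mentions only total databases, so the theorem also applies to the total functions of Lin and Wang (2008). It does not cover lookahead, learned clauses, aggregates or dedicated propagators.

## 6 Constraints

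Constraint (3) has as many flattened instances as rule (1), and one might expect the same lower bound. There is a difference, however. In Section 2, Ann's wrong answer was caused by Cal's correct one. For a constraint this confusion is harmless, since Cal already violates it.

**Theorem 4.** *For fixed $v\ge1$, $r\ge2$ and $\varepsilon>0$, constraint (3) has a non-recursive positive translation of size $O(n^{\max(r,\,v+r/2)+\varepsilon})$.* □

The construction alternately filters the atoms of $p$ by the hash values of the instances, and the instances by the hash values of the surviving atoms. A real violation survives every round. If there is none, the number of surviving addresses at least halves at each step.

Every translation must mention all $n^r+rn^{v+1}$ input atoms. The exponent in Theorem 4 is therefore optimal, up to $\varepsilon$, when $r=2$ or $r\ge2v$. In Example 1, a positive program needs $n^3$ rules to say *who* has a peaceful home, but only $O(n^{2+\varepsilon})$ to detect that *somebody* has one.

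## 7 Related Work

Cabalar (2011) proves flattening correct, and Cabalar et al. (2026) extend it to aggregates and show that the non-ground translation has linear size. We know of no earlier lower bound on ground translations of (1) beyond the number of visible atoms.

The closest results concern monotone circuits. Paterson (1975) and Mehlhorn and Galil (1976) proved that the naive circuit for Boolean matrix product is optimal. Wegener (1982) obtained nearly quadratic bounds for a generalised product, and Galbiati and Fischer (1981) showed that monotone circuits save nothing by jointly computing functions on disjoint variables. All these results require correctness on every input, including inputs that would give several values to a function. The distinction matters. Without uniqueness of values, constraint (3) with $v=1$ and $r=2$ is triangle detection, which needs $n^{3-o(1)}$ monotone gates (Alon and Boppana 1987), in contrast with Theorem 4.

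Bessiere et al. (2009) related unit propagation to monotone circuits and derived lower bounds for decompositions of global constraints. Theorem 3 follows their view of propagation as monotone computation, but it requires only forward evaluation and also covers unfounded sets. Ikenmeyer et al. (2019) established a similar connection for circuits with unknown inputs. When propagation is not required, batches of lookups have small CNF encodings; see Krapivin et al. (2026) for a recent use.

The interference between instances in our proofs resembles the covering condition for superimposed codes (Kautz and Singleton 1964). Each filtering step in Theorem 4 is a Bloom filter (Bloom 1970), and the use of expanders to bound its false positives comes from group testing (Indyk et al. 2010).

## 8 Conclusions

For a basic rule with nested partial functions, flattening has the minimum possible number of rules among positive translations. Among normal programs that evaluate the rule by propagation, its size is optimal up to a constant factor for fixed arity. For this rule, the saving that Cabalar expected from ground functional programs cannot be recovered by a better translation of either kind. The corresponding constraint, on the other hand, admits a polynomial improvement.

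We have not determined the optimal exponent for constraint (3) when $2<r<2v$. The case of functional terms that depend on different subsets of the variables also remains open.

## Appendix. Proofs

The lower bounds share the following notation. Let $I$ be a set of instances and let $cl$ be a closure operator on sets of literals. Suppose that a set $X_{ia}$ is given for each $i\in I$ and each address $a$, and put $W_{ia}=cl(X_{ia})$.

A literal is *exclusive* to $(i,a)$ if it belongs to $W_{ia}$ and to no $W_{ib}$ with $b\ne a$. Let $Z_{ia}$ be the set of these literals. For any literal $w$, define
$$K(w)=\{j\in I \mid w\in W_{jb}\text{ for at least two addresses } b\}.$$
Thus $w\in W_{ia}\setminus Z_{ia}$ implies $i\in K(w)$.

**Lemma 1.** *Let $E\subseteq W_{ia}\setminus Z_{ia}$ satisfy $\sum_{w\in E}1/|K(w)|<1$. Then there are pairwise distinct instances $j_w\ne i$ and addresses $b_w\ne a$, for $w\in E$, such that $w\in W_{j_wb_w}$.*

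*Proof.* List $E$ as $w_1,w_2,\dots$ in nondecreasing order of $|K(w)|$. If $|K(w_t)|\le t$, the first $t$ terms of the sum would add up to at least 1. Hence $|K(w_t)|\ge t+1$ for every $t$, and we can choose $j_{w_t}\in K(w_t)$ different from $i$ and from the $t-1$ earlier choices. By the definition of $K$, at least two addresses $b$ satisfy $w_t\in W_{j_{w_t}b}$. One of them differs from $a$. □

A *link* is a pair $(B,w)$, where $B$ is a set of literals, its *premises*, and $w$ is a literal, its *conclusion*. The link is *used by* $(i,a)$ if
$$B\subseteq W_{ia},\qquad B\cap Z_{ia}\neq\emptyset,\qquad w\in W_{ia}\setminus Z_{ia}.$$

**Lemma 2.** *Let $X_{ia}=A_{ia}\cup\{p(a)\}$ for some sets $A_{ia}$, and let $\mathcal L$ be a finite set of links. Assume that, for all $i\in I$ and all $a$:*

*(a) $q(i)\in W_{ia}$;*

*(b) $q(i)\notin cl(Y)$ whenever $Y$ is the union of $A_{ia}$ and some sets $X_{jb}$ with pairwise distinct $j\ne i$ and with all $b\ne a$;*

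*(c) if $cl(Y)$ contains $A_{ia}$ and the conclusions of all links of $\mathcal L$ used by $(i,a)$, then it contains $W_{ia}\setminus Z_{ia}$.*

*Then at least $|I|\,n^r$ links of $\mathcal L$ are used by some pair.*

*Proof.* Fix $(i,a)$, and let $E$ be the set of conclusions of the links it uses. Suppose that $\sum_{w\in E}1/|K(w)|<1$. Take $j_w$ and $b_w$ from Lemma 1 and put
$$Y=A_{ia}\cup\bigcup_{w\in E}X_{j_wb_w}.$$
By monotonicity $E\subseteq cl(Y)$, so (c) gives $W_{ia}\setminus Z_{ia}\subseteq cl(Y)$. There are at least two addresses, so (a) gives $q(i)\in W_{ia}\setminus Z_{ia}$. This contradicts (b).

The sum is therefore at least 1 for every pair, and
$$|I|\,n^r\ \le\ \sum_{(i,a)}\ \ \sum_{(B,w)\text{ used by }(i,a)}\frac1{|K(w)|}.$$

Now fix a link $(B,w)$. If it is used by $(i,a)$, then $i\in K(w)$. Moreover, $B$ contains a literal exclusive to $(i,a)$, so the link is not used by any $(i,b)$ with $b\ne a$. It is thus used by at most $|K(w)|$ pairs, and contributes at most 1 to the right-hand side. □

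*Proof of Theorem 1.* Let $L$ be a positive translation of (1). Its constraints never fire on a database, so we may delete them. Let $cl(X)$ be the least model of $L\cup X$. Take $I=\mathcal C^v$ and $A_{ia}=R_{ia}$, and regard each rule as a link from its body to its head.

The sets $X_{ia}$ and the sets $Y$ in (b) are databases, so (a) and (b) follow from the correctness of $L$. For (b), note that $i$ has address $a$ in $Y$ and $p(a)\notin Y$. Correctness also gives $p(a)\notin W_{ib}$ for $b\ne a$, so $p(a)\in Z_{ia}$.

To prove (c), let $w\in W_{ia}\setminus Z_{ia}$, and use induction on the stage at which $w$ is derived from $X_{ia}$. If $w\in X_{ia}$, then $w\neq p(a)$, so $w\in A_{ia}\subseteq cl(Y)$. Otherwise, $w$ is the head of a rule whose body was derived earlier. If that body meets $Z_{ia}$, the rule is used by $(i,a)$, and $w\in cl(Y)$ by assumption. If not, the body lies in $cl(Y)$ by induction, and hence so does $w$.

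Lemma 2 now gives $n^{v+r}$ used rules. □

*Proof of Corollary 1.* If every rule has at most $s$ variables, then grounding $\Lambda$ and evaluating the built-in predicates leaves $O(n^s)$ rules. Theorem 1 forces $s\ge v+r$. □

*Proof of Corollary 2.* Let $I$ be any set of $k$ instances, and let $F$ be a set of facts giving an address to every instance outside $I$. Repeat the proof of Theorem 1 with this $I$, taking $cl(X)$ to be the least model of $L\cup F\cup X$. In every database considered there, only instances in $I$ lack an address. Lemma 2 gives $k\,n^r$ used rules of $L$. □

*Proof of Theorem 2.* Delete the constraints and define $cl$ and $I$ as for Theorem 1, but put $X_{ia}=R_{ia}\cup\{q(i)\}$. By correctness, $p(a)\in Z_{ia}$. Since $r\ge2$ and $n\ge2$, no atom of $X_{ia}$ is exclusive to $(i,a)$.

Say that an occurrence of an atom $w$ in the body of a rule $e$ *serves* $(i,a)$ if the body of $e$ lies in $W_{ia}$, its head lies in $Z_{ia}$, and $w\notin Z_{ia}$. Let $E$ be the set of atoms with such an occurrence.

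Suppose that $\sum_{w\in E}1/|K(w)|<1$. Apply Lemma 1 and let $Y=\bigcup_{w\in E}X_{j_wb_w}$. This is a database with $E\subseteq cl(Y)$. Each atom of $Z_{ia}$ is derived from $X_{ia}$ by a rule whose body atoms are either earlier atoms of $Z_{ia}$ or members of $E$. By induction, $Z_{ia}\subseteq cl(Y)$. Hence $p(a)\in cl(Y)$, although no instance has address $a$ in $Y$. This contradicts correctness, so the sum is at least 1 for every pair.

An occurrence of $w$ serves $(i,a)$ only if $i\in K(w)$. For each such $i$ it serves at most one address, because the head of its rule must be exclusive. Summing over all pairs as in Lemma 2 gives at least $n^{v+r}$ occurrences. □

*Proof of Proposition 1.* Give each constant a binary code of length $\lceil\log_2n\rceil$, and represent a bit $x$ by two atoms $x^0$ and $x^1$. Rules with the single body atom $holds\_f_j(i,c)$ derive the bits of the code of $f_j(i)$. This takes $O(n^{v+1}\log n)$ rules. A binary gate $z=g(x,y)$ is simulated by the four rules $z^{g(s,t)}\leftarrow x^s\wedge y^t$, and constant bits are facts. On a total database, exactly the correct atom of each bit is derived.

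Create a record with key $(a,0)$ for each address $a$. For each instance, create a record with key $(a,1)$, where $a$ is its address. Sort these $m=n^r+n^v$ records with the network of Batcher (1968), which has $O(m\log^2m)$ comparators. Each comparator is a circuit with $O(\log n)$ gates that also outputs a bit saying whether it swapped its inputs.

Attach a payload atom to each record at each point of the network. Initially, the payload of record $(a,0)$ is derived from $p(a)$, and instance records have no rule for theirs. Four rules per comparator, conditioned on its swap bit, carry the payloads along with the keys.

After sorting, record $(a,0)$ is immediately followed by the instances with address $a$. At each position, add a rule that copies the payload of the preceding position if the last key bit at the current position is 1. Every instance with address $a$ now has its payload exactly when $p(a)$ holds. Using fresh atoms and the same swap bits, send the payloads backwards through the network, and derive $q(i)$ from the payload returned to $i$. All bodies have bounded length, which gives the stated size.

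For arbitrary databases, add the rules $def_j(i)\leftarrow holds\_f_j(i,c)$. Derive the bits of a fixed constant as the value of $f_j(i)$ from $\neg def_j(i)$, and add $def_1(i)\wedge\dots\wedge def_r(i)$ to the body of the rule for $q(i)$. The resulting program is stratified and correct on every database. □

*Proof of Theorem 3.* Let $cl$ be propagation, $I=\mathcal C^v$ and $A_{ia}=R^\pm_{ia}$. For each clause $C$ and each $l\in C$, take the link with conclusion $l$ whose premises are the complements of the other literals of $C$. For an open program, also take the link $(\{\neg\beta_e\},\neg h)$ for each rule $e$ with head atom $h$.

Propagation is sound: if $X$ is true in an answer set, with each $\beta_e$ read as the body of $e$, then so is $cl(X)$. The same holds for models of a CNF formula. Condition (a) is part of Definition 4. A set $Y$ as in (b) is true in some total database that omits $p(a)$, and $q(i)$ is false in the corresponding answer set or model. This proves (b). The same argument shows $p(a)\notin W_{ib}$ for $b\ne a$, so $p(a)\in Z_{ia}$.

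For (c), use induction along a sequence of steps producing $W_{ia}$. Initial literals and unit steps are handled as in Theorem 1. For an unfounded step with set $G$, put
$$G'=\{h\in G\mid \neg h\notin Z_{ia}\text{ and }\neg h\notin cl(Y)\}.$$
We must show that $G'$ is empty. Let $e$ be a rule with head $h\in G'$. Then $\neg\beta_e\notin Z_{ia}$, since otherwise the link $(\{\neg\beta_e\},\neg h)$ would be used by $(i,a)$ and $\neg h$ would be in $cl(Y)$.

If $\neg\beta_e$ was obtained before this step, it belongs to $cl(Y)$ by induction. Otherwise, $e$ has a positive body atom $u\in G$. Then $\neg u\in W_{ia}$, and the clause $\neg\beta_e\vee u$ gives $\neg\beta_e\in W_{ia}$. There are three cases.

1. If $\neg u\in Z_{ia}$, the link $(\{\neg u\},\neg\beta_e)$ is used by $(i,a)$, so $\neg\beta_e\in cl(Y)$.
2. If $\neg u\in cl(Y)$, a unit step gives $\neg\beta_e\in cl(Y)$.
3. Otherwise, $u\in G'$.

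Thus every rule $e$ with head in $G'$ has $\neg\beta_e\in cl(Y)$ or a positive body atom in $G'$. Since $cl(Y)$ is closed under unfounded steps, it contains $\neg h$ for all $h\in G'$. So $G'$ is empty and (c) holds. By Lemma 2, at least $n^{v+r}$ links are used.

We next show that at most two links of any clause are used. Suppose its link with conclusion $l$ is used by $(i,a)$, and fix a premise $z\in Z_{ia}$ of that link. Suppose its link with conclusion $l'\ne l$ is used by $(j,b)$. Then $l\in W_{ia}$ and $\bar l\in W_{jb}$. By soundness, no total database makes $X_{ia}\cup X_{jb}$ true, which forces $j=i$ and $b\ne a$. Hence $z\notin W_{jb}$, and $z$ is not a premise of the second link. This is possible only if $z=\overline{l'}$, so $l'$ is uniquely determined.

The bound for CNF formulas follows. An open program with $s$ rules and $t$ occurrences of body literals has at most $t+3s$ completion clauses with two or more literals, and shorter clauses have no used links. Counting the additional links, we get
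$$n^{v+r}\le 2(t+3s)+s\le 7(s+t).\qquad\Box$$

For Theorem 4 we use the following case of the expander construction of Guruswami, Umans and Vadhan (2009). For a map $\Gamma:\{0,1\}^\ell\times[d]\to[M]$, write $\Gamma(A)$ for the image of $A\times[d]$.

**Lemma 3 (Guruswami et al. 2009).** *Fix $\alpha>0$. For all $\ell$ and $k\geq1$ with $2k\le2^\ell$, there is such a map $\Gamma$, computable in time polynomial in $\ell$, with $d\le\ell^{O(1)}$ and $M\le d^2(2k)^{1+\alpha}$, such that $|\Gamma(A)|\ge\frac23d|A|$ whenever $|A|\le2k$.* □

**Lemma 4.** *For this map, let $A$ and $B$ be disjoint sets with $|A|\le k$ and $\Gamma(B)\subseteq\Gamma(A)$. Then $|B|\le|A|/2$.*

*Proof.* If $A$ is empty, so is $B$. Otherwise, if the claim fails, choose $B'\subseteq B$ with $|A|/2<|B'|\le|A|$. Then
$$d|A|\ge|\Gamma(A)|=|\Gamma(A\cup B')|\ge\tfrac23d\,(|A|+|B'|)>d|A|,$$
a contradiction. □

*Proof of Theorem 4.* We may assume that $n$ is large. Identify addresses with their binary codes of length $\ell=r\lceil\log_2n\rceil$, and apply Lemma 3 with $k=\lceil n^{r/2}\rceil$ and $\alpha=\varepsilon/r$. We write $\tilde O$ to hide factors polynomial in $\log n$. Then $d=\tilde O(1)$ and $M=\tilde O(n^{r/2+\varepsilon/2})$.

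For each instance $i$, derive $def_j(i)$ as in Proposition 1, and derive $def(i)$ from their conjunction. Using the positive bit and gate rules of that proof, simulate circuits that compute $\Gamma(a,s)$ from the address $a$ of $i$, for every $s\in[d]$. For each $y\in[M]$, derive $hash(i,s,y)$ from $def(i)$ and the output atoms spelling $y$. This atom is derived exactly when $i$ has an address $a$ with $\Gamma(a,s)=y$. These rules have size $\tilde O(n+M)$ per instance.

Partition the instances into $\lceil n^v/k\rceil$ groups of at most $k$ members, and let $T=\lceil\log_2k\rceil+1$. For each group, with its own fresh atoms, take the following rules. Here $i$ ranges over the group and $a$ over all addresses, while $s\in[d]$, $y\in[M]$ and $0\le t<T$.
$$\begin{aligned}
alive_0(i)&\leftarrow def(i)\\
up_t(y)&\leftarrow alive_t(i)\wedge hash(i,s,y)\\
cell_t(a)&\leftarrow p(a)\wedge up_t(\Gamma(a,1))\wedge\dots\wedge up_t(\Gamma(a,d))\\
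down_t(\Gamma(a,s))&\leftarrow cell_t(a)\\
ok_t(i,s)&\leftarrow hash(i,s,y)\wedge down_t(y)\\
alive_{t+1}(i)&\leftarrow ok_t(i,1)\wedge\dots\wedge ok_t(i,d)\\
\bot&\leftarrow alive_T(i)
\end{aligned}$$

Suppose that a database violates (3), so that some $i$ has an address $a$ for which $p(a)$ holds. By induction on $t$, all the atoms $alive_t(i)$ and $cell_t(a)$ are derived in the group of $i$. The last rule then fires.

Suppose instead that the database satisfies (3), and fix a group. Let $A_t$ be the set of addresses of the instances $i$ for which $alive_t(i)$ is derived; every such instance has an address. Let $B_t$ be the set of addresses $a$ for which $cell_t(a)$ is derived. The rules give
$$\Gamma(B_t)\subseteq\Gamma(A_t),\qquad\Gamma(A_{t+1})\subseteq\Gamma(B_t).$$
The predicate $p$ is true on $B_t$ and false on $A_t$ and $A_{t+1}$, so $B_t$ is disjoint from both. Since $|A_t|\le k$, two applications of Lemma 4 give $|A_{t+1}|\le|A_t|/4$. Hence $A_T$ is empty and no constraint fires. No input atom occurs in a head, so the program is correct on this database too.

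The program is positive and non-recursive, and its size is
$$\tilde O\big(n^v(n+M)+\lceil n^v/k\rceil\,n^r\big)=O\big(n^{\max(r,\,v+r/2)+\varepsilon}\big),$$
where we used $r\ge2$. □
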